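\documentclass[aip,amsmath,amssymb,reprint]{revtex4-1}

\usepackage{mathptmx}
\usepackage{hyperref}

\newcommand{\nc}{\text{nc}}
\newcommand{\opt}{\text{opt}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Optimal synchronisation to a limit cycle by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A van der Pol or Li\'enard oscillator can be placed on its limit cycle in any prescribed time by an unbounded force, impulses being allowed. R\'ios-Monje, Plata, Gu\'ery-Odelin and Prados used variational calculus to find the protocol of least non-conservative work among those that stay in the region where the damping is non-negative. We prove their result by completing one square. The resulting identity gives the minimum work, the optimal path, the optimal final position and the speed limit together. It also shows that the minimum is global within this class and that the path is unique, and it removes a spurious factor $1/4$ from the printed value. If the path may enter the region of negative damping, the work is unbounded below. Under the same restriction to non-negative damping, the minimisation of the total work reduces to that of a function of one variable.
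\end{abstract}

\maketitle

\begin{quotation}
How much energy is lost to friction when a self-sustained oscillator is hurried onto its limit cycle? Where the friction coefficient is non-negative, position can be measured with a stretched ruler that makes the dissipated power proportional to the squared speed. On that ruler, the cheapest motion is uniform and ends at the nearest position visited by the cycle. Two kicks, which dissipate nothing, take care of the initial and final velocities. We turn this picture into a proof that needs only the chain rule and the non-negativity of a square.
\end{quotation}

\section{Introduction}\label{sec:intro}

Many electronic, mechanical and biological systems settle into an oscillation of their own, represented on the phase plane by a stable limit cycle.\cite{jenkins,strogatz} The standard example is the van der Pol equation
\begin{equation}\label{eq:vdp}
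 \ddot x+\mu(x^2-1)\dot x+x=0,\qquad \mu>0 .
\end{equation}
Its friction term removes energy for $|x|>1$ and supplies energy for $|x|<1$. A free trajectory that starts off the cycle never reaches it in finite time, and the approach is slow when $\mu$ is small.

Impens and Gu\'ery-Odelin showed how a tailored force speeds up the synchronisation of this oscillator.\cite{impens} R\'ios-Monje \textit{et al.}\cite{rios} then asked for the force that reaches the cycle in a time $t_f$ with the least non-conservative work, the force being unbounded and the motion restricted to $|x|\ge1$. They found that the best final position is the one nearest to the initial position, and that the cost is proportional to $1/t_f$. They also extended this result to the Li\'enard equation. Their derivation introduces two Lagrange multipliers, integrates the Euler--Lagrange equations, imposes the generalised Legendre--Clebsch condition, and compares the endpoints allowed by a transversality condition. These conditions are necessary for a minimum, but do not by themselves show that there is one. We know of no other derivation; a later paper by the same authors treats a different problem, that of minimum time under a bounded force.\cite{rios2}

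In this work, we replace all of these steps with a single identity, Eq.~\eqref{eq:identity}. It writes the work of any protocol confined to $|x|\ge1$ as the claimed minimum plus two non-negative terms. One term penalises a wrong speed, and the other a wrong final position. No differential equation has to be solved, and the existence of a minimiser is proved along the way.

The ingredients are not new. The function $g$ used below, the optimal path and the optimal force all appear in Ref.~\onlinecite{rios}, where $g$ arises on integrating the Euler--Lagrange equation. Bounding dissipation by a squared length over a duration is the idea of thermodynamic length, due to Salamon and Berry\cite{salamon} and usually implemented with the Cauchy--Schwarz inequality.\cite{crooks,sivak} In that setting, it is known that the optimal speed varies as the inverse square root of the friction,\cite{sivak2} and that optimal protocols can be found by flattening the metric.\cite{zulkowski} Reading the force off a chosen path is the inverse engineering of the shortcut literature,\cite{review} and impulses at both ends of an optimal protocol were found by Gomez-Marin, Schmiedl and Seifert.\cite{gomez} Subtracting a total derivative to leave a non-negative integrand is the classical route to sufficient conditions.\cite{gelfand} Our contribution is to apply these ideas to the synchronisation problem, in a form that also disposes of the free endpoint.

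The paper is organised as follows. Section~\ref{sec:model} specifies the model and the allowed protocols. The main result is proved in Secs.~\ref{sec:identity} and~\ref{sec:path} and summarised in Sec.~\ref{sec:minimum}, while Sec.~\ref{sec:active} shows that the restriction on the path cannot be dropped. Section~\ref{sec:general} covers the Li\'enard equation and the total work, and Sec.~\ref{sec:conclusions} contains our conclusions. The Appendix, which the main proof does not need, replaces the impulses with continuous forces.

\section{Model}\label{sec:model}

We write the driven oscillator as
\begin{equation}\label{eq:driven}
 \ddot x+\mu h(x)\dot x+V'(x)=F(t).
\end{equation}
The van der Pol case is $h(x)=x^2-1$ and $V(x)=x^2/2$, for which $h$ changes sign at $|x|=b=1$. We keep the general symbols because Sec.~\ref{sec:min} uses only two properties:
\begin{enumerate}
 \item[(P1)] $h\in\mathcal C^1$ and $V\in\mathcal C^2$ are even, with $h<0$ for $0<|x|<b$ and $h>0$ for $|x|>b$.
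 \item[(P2)] For $F=0$, there is a unique limit cycle $\Gamma$.
\end{enumerate}

Let $v=\dot x$ and $E=v^2/2+V(x)$. Multiplying Eq.~\eqref{eq:driven} by $\dot x$ and integrating gives the work done by the force,
\begin{equation}\label{eq:work}
 W=E_f-E_0+W_{\nc},\qquad
 W_{\nc}=\mu\int_0^{t_f}dt\,h(x)\,\dot x^2 .
\end{equation}

The positions visited by $\Gamma$ fill an interval
\begin{equation}\label{eq:range}
 [-A,A],\qquad A>b .
\end{equation}
The interval is symmetric because the free equation is invariant under $x\to-x$ and $\Gamma$ is unique. Moreover, Eq.~\eqref{eq:work} with $F=0$ shows that $h\dot x^2$ integrates to zero over a period. This rules out $A\le b$, for which the integrand would be non-positive and not identically zero. The amplitude $A$ is denoted by $x_{\ell c}^{\max}$ in Ref.~\onlinecite{rios}.

A \emph{protocol} is a force that takes a given point $(x_0,v_0)$ to some point $(x_f,v_f)\in\Gamma$ in a given time $t_f>0$. It consists of a piecewise continuous function and finitely many delta peaks, which may sit at $t=0$ and $t=t_f$. No bound is imposed on its size. A peak changes the velocity at fixed position; its work is the change in kinetic energy, and it adds nothing to $W_{\nc}$.

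The paths of protocols are exactly the continuous, piecewise $\mathcal C^2$ functions on $[0,t_f]$ with
\begin{equation}\label{eq:bc}
 x(0)=x_0,\qquad |x(t_f)|\le A .
\end{equation}
Indeed, given such a path, we choose $v_f$ with $(x(t_f),v_f)\in\Gamma$, read $F$ off Eq.~\eqref{eq:driven}, and supply each velocity jump by a peak. This includes the jumps from $v_0$ to $\dot x(0^+)$ and from $\dot x(t_f^-)$ to $v_f$.

We call a protocol \emph{dissipative} if $|x(t)|\ge b$ throughout $[0,t_f]$, which requires $|x_0|\ge b$. This is the class over which the work is minimised in Ref.~\onlinecite{rios}.

\section{Minimisation of the non-conservative work}\label{sec:min}

\subsection{Work identity}\label{sec:identity}

Consider a dissipative protocol. By symmetry we may take $x_0\ge b$, and then $x(t)\ge b$ at all times by continuity. The function
\begin{equation}\label{eq:g}
 g(x)=\int_b^x dz\,\sqrt{h(z)},\qquad x\ge b,
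\end{equation}
is strictly increasing, and $y=g(x)$ satisfies $\dot y^2=h(x)\dot x^2$. In the coordinate $y$, the distance to the positions visited by the cycle and the corresponding speed are
\begin{equation}\label{eq:D}
 D=\max\{g(|x_0|)-g(A),\,0\},\qquad c=D/t_f .
\end{equation}
We integrate $\dot y^2=(\dot y+c)^2-2c\dot y-c^2$ over $[0,t_f]$ and use $c\,[g(x_0)-g(A)]=c^2t_f=D^2/t_f$, which holds also when $D=0$. The result is
\begin{equation}\label{eq:identity}
 \boxed{\;\frac{W_{\nc}}{\mu}=\frac{D^2}{t_f}
 +\int_0^{t_f}\!dt\,(\dot y+c)^2+2c\,[g(A)-g(x_f)] .\;}
\end{equation}
The integral is non-negative. So is the last term, since $x_f\le A$. Hence $W_{\nc}\ge\mu D^2/t_f$.

\subsection{Optimal path and force}\label{sec:path}

The integral in Eq.~\eqref{eq:identity} vanishes if and only if
\begin{equation}\label{eq:path}
 g(x(t))=g(x_0)-ct .
\end{equation}
If $x_0\le A$, then $c=0$ and this path is constant. If $x_0>A$, it descends from $x_0$ to $x_f=A$, and it is $\mathcal C^2$ because $g$ is $\mathcal C^2$ with $g'>0$ on $[A,x_0]$. In both cases it is the path of a dissipative protocol, and the last term of Eq.~\eqref{eq:identity} vanishes too. The bound is therefore attained by this path and by no other, which completes the proof.

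The force follows by substitution in Eq.~\eqref{eq:driven}:
\begin{align}\label{eq:force}
 F_{\opt}(t)=F_{\text{reg}}(t)&+[\dot x(0^+)-v_0]\,\delta(t-0^+)\nonumber\\
 &+[v_f-\dot x(t_f^-)]\,\delta(t-t_f^-).
\end{align}
For $x_0\le A$, the particle is held at rest by $F_{\text{reg}}=V'(x_0)$, and $v_f$ is any velocity with $(x_0,v_f)\in\Gamma$. For $x_0>A$, we have $v_f=0$, because $A$ is a turning point of the cycle. In that case Eq.~\eqref{eq:path} gives $\dot x=-c/\sqrt{h(x)}$, so that
\begin{equation}\label{eq:Freg}
 F_{\text{reg}}=V'(x)-\mu c\sqrt{h(x)}-\frac{c^2h'(x)}{2h(x)^2}.
\end{equation}

\subsection{Minimum work and speed limit}\label{sec:minimum}

We have established the following statement.

\medskip
\noindent\textbf{Theorem.} \textit{Assume (P1) and (P2). Let $\mu>0$, $t_f>0$ and $|x_0|\ge b$, with $v_0$ arbitrary. Over all dissipative protocols, $W_{\nc}$ has the global minimum}
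\begin{equation}\label{eq:Wmin}
 W_{\nc}^{\min}=
 \begin{cases}
  0, & b\le|x_0|\le A,\\[3pt]
  \mu\dfrac{[g(|x_0|)-g(A)]^2}{t_f}, & |x_0|>A .
 \end{cases}
\end{equation}
\textit{Exactly one path attains it, namely that of Eq.~\eqref{eq:path} for $x_0>0$ and its mirror image for $x_0<0$. This path ends at}
\begin{equation}\label{eq:xf}
 x_f^{\opt}=\sgn(x_0)\min\{|x_0|,A\}.
\end{equation}
\textit{In terms of $s_f=t_f/\mu$, every dissipative protocol thus obeys the sharp speed limit}
\begin{equation}\label{eq:speed}
 s_f\,W_{\nc}\ge D^2 .
\end{equation}

For the van der Pol oscillator,
\begin{equation}
 g(x)=\tfrac12\left[x\sqrt{x^2-1}-\ln\left(x+\sqrt{x^2-1}\right)\right].
\end{equation}
As $\mu\to0$, the amplitude $A$ tends to $2$ and the free relaxation time grows as $\mu^{-1}$.\cite{strogatz} A connection time of order $\mu$, which is shorter by a factor of order $\mu^2$, then has a bounded cost for fixed $x_0$.

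Equations~\eqref{eq:Wmin}--\eqref{eq:speed} are Eqs.~(34), (33) and (38) of Ref.~\onlinecite{rios}, except that the work and the bound are printed there with an extra factor $1/4$. That factor is a slip in the last member of their Eq.~(32): the middle member $\mu C_1^2t_f$, with $C_1=-c$ from their Eq.~(25), agrees with our value. Their speed limit remains true as printed, since Eq.~\eqref{eq:speed} implies it.

\subsection{Paths that enter the active region}\label{sec:active}

Reference~\onlinecite{rios} excludes the active region $h<0$ by means of the generalised Legendre--Clebsch condition. The rapid oscillation that underlies Legendre's classical test\cite{gelfand} does this directly.

Suppose that the path of a protocol meets the active region. Choose an interval $I=[t_1,t_2]\subset(0,t_f)$ on which $h(x(t))<0$, and replace $x$ on $I$ with
\begin{equation}
 x_n=x+\frac{\eta}{\omega_n}\sin\theta_n,\qquad
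 \theta_n=\omega_n(t-t_1),
\end{equation}
where $\eta>0$ and $\omega_n=2\pi n/(t_2-t_1)$. This is the path of a protocol with the same initial and final points. As $n\to\infty$, $h(x_n)\to h(x)$ uniformly, while
\[
 \dot x_n^2=\dot x^2+\tfrac12\eta^2+2\eta\dot x\cos\theta_n+\tfrac12\eta^2\cos2\theta_n .
\]
The oscillating terms drop out by the Riemann--Lebesgue lemma, leaving
\begin{equation}
 W_{\nc}[x_n]-W_{\nc}[x]\;\longrightarrow\;
 \frac{\mu\eta^2}{2}\int_I dt\,h(x(t))<0 .
\end{equation}
Taking $\eta$ small shows that the protocol is not even a local minimiser. Taking $\eta$ large makes the work as negative as we please. The uniform motion from any $x_0$ to $b/2$ satisfies Eq.~\eqref{eq:bc} and meets the active region. Therefore, without the restriction to dissipative protocols, $\inf W_{\nc}=-\infty$ for every initial point and every $t_f$.

\section{Generalisation of the results}\label{sec:general}

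\subsection{Li\'enard equation}\label{sec:lienard}

Let $h\in\mathcal C^1$ and $V\in\mathcal C^2$ be even, with $V'(x)>0$ for $x>0$. Suppose that $\xi(x)=\int_0^x dz\,h(z)$ is negative on an interval $(0,a)$, is positive and non-decreasing for $x>a$, and tends to $+\infty$. Li\'enard's theorem states that the free equation then has a unique limit cycle, which is stable.\cite{strogatz} This is property (P2); its role is only to provide the target.

As in Ref.~\onlinecite{rios}, suppose also that $h$ has a single positive zero $b$. Then $h<0$ on $(0,b)$, because $\xi$ starts out negative, and $h>0$ on $(b,\infty)$, because $\xi\to+\infty$. This is property (P1). Hence the whole of Sec.~\ref{sec:min}, apart from the explicit van der Pol example, holds as written for these oscillators.

\subsection{Minimisation of the total work}\label{sec:total}

We now minimise $W$ over dissipative protocols, under the assumptions of Sec.~\ref{sec:lienard} and with $x_0\ge b$. For this we need the energy along the cycle.

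A periodic orbit of a $\mathcal C^1$ planar vector field meets a transversal segment at most once.\cite{perko} The free flow is transversal to both open halves of the $x$ axis, and the origin is an equilibrium, so $v$ vanishes on $\Gamma$ only at $x=\pm A$. Thus $\Gamma$ consists of an upper and a lower graph over $[-A,A]$. We write the lower one as $v=-u(x)$, where $u$ is continuous, positive on $(-A,A)$, and zero at $A$. On either graph, $dE/dx=-\mu hv$. For $b\le z<A$, the upper point with position $z$ therefore has energy greater than $V(A)$, and the lower one has energy $V(A)-\mu M(z)$, with
\begin{equation}
 M(z)=\int_z^A dx\,h(x)\,u(x)>0 .
\end{equation}

For a given $x_f=z$, we complete the square as in Sec.~\ref{sec:identity}, now with $c=[g(x_0)-g(z)]/t_f$. This yields $W_{\nc}/\mu=c^2t_f+\int_0^{t_f}dt\,(\dot y+c)^2$. Consequently,
\begin{subequations}\label{eq:total}
\begin{align}
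 W&\ge V(A)-E_0+\mu\,\Phi(x_f),\\
 \Phi(z)&=\frac{[g(x_0)-g(z)]^2}{t_f}-M(z),\quad b\le z\le A,
\end{align}
\end{subequations}
with equality exactly when $g(x(t))$ is affine in $t$ and $v_f=-u(x_f)$.

To see that the least value of this bound is attained, we compute
\begin{equation}\label{eq:dPhi}
 \Phi'(z)=\sqrt{h(z)}\left\{\sqrt{h(z)}\,u(z)-\frac{2[g(x_0)-g(z)]}{t_f}\right\}.
\end{equation}
If $x_0=b$, then $\Phi$ is strictly increasing, and the constant path gives equality at its minimiser $z=b$. If $x_0>b$, the braces are negative near $z=b$, so every minimiser exceeds $b$. The path with affine $g(x(t))$ then stays where $h>0$ and is $\mathcal C^2$. In both cases,
\begin{equation}
 W^{\min}=V(A)-E_0+\mu\min_{b\le z\le A}\Phi(z),
\end{equation}
and the optimal final points are the points $(z,-u(z))$ with $z$ minimising $\Phi$.

A minimiser is either $z=A$, or an interior zero of Eq.~\eqref{eq:dPhi}, or $z=b=x_0$. In the interior case,
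\begin{equation}
 v_f=\frac{2[g(x_f)-g(x_0)]}{t_f\sqrt{h(x_f)}}=2\dot x(t_f^-).
\end{equation}
These three alternatives are the conditions MT1--MT3 of Ref.~\onlinecite{rios}. The limiting regimes also follow. As $t_f\to0$, $t_f\Phi$ converges uniformly to $[g(x_0)-g(z)]^2$, whose only minimiser on $[b,A]$ is $\min\{x_0,A\}$. As $t_f\to\infty$, $\Phi$ converges uniformly to $-M$, whose only minimiser is $b$. The optimal final positions therefore tend to these two values, respectively.

For one van der Pol example with $x_0>A$, Ref.~\onlinecite{rios} found numerically that the optimal final position jumps at a critical connection time. Similar transitions, also caused by the competition between dissipation and a terminal cost, have been studied by Meibohm \textit{et al.}\cite{meibohm} Here, a jump occurs for every $x_0>A$. For $b\le z<A$, we write
\begin{subequations}
\begin{align}
 \Phi(z)-\Phi(A)&=M(z)\left[\frac{T(z)}{t_f}-1\right],\\
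 T(z)&=\frac{[g(x_0)-g(z)]^2-D^2}{M(z)} .
\end{align}
\end{subequations}
The function $T$ is continuous and positive. It diverges as $z\to A$, because its numerator has a simple zero there while $M(A)=M'(A)=0$. Hence
\begin{equation}\label{eq:tstar}
 t_f^*=\min_{b\le z<A}T(z)
\end{equation}
exists and is positive. For $t_f<t_f^*$, the only minimiser of $\Phi$ is $A$. For $t_f>t_f^*$, every minimiser has $z<A$ and $T(z)<t_f$, so it stays bounded away from $A$ as $t_f$ decreases to $t_f^*$. The optimal position thus jumps at $t_f^*$. The minimum work is continuous, since $\Phi$ is jointly continuous in $(z,t_f)$ and $[b,A]$ is compact.

As a rough check, which is no part of the proof, we replace the van der Pol cycle with its small damping limit, the circle of radius $2$. Then $M(z)=z(4-z^2)^{3/2}/4$, and Eq.~\eqref{eq:tstar} gives $t_f^*\approx17$ for $x_0=5$. The value reported in Ref.~\onlinecite{rios} for $\mu=0.1$ is $s_f^*\simeq174.7$, i.e.\ $t_f^*\simeq17.5$. An extra factor $1/4$ in $W_{\nc}$ would give $t_f^*\approx4$.

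\section{Conclusions and perspectives}\label{sec:conclusions}

For unbounded forces, and paths confined to the region of non-negative damping, the minimisation of the non-conservative work is settled by Eq.~\eqref{eq:identity}. The force can realise any piecewise smooth path, so the limit cycle enters only through its amplitude, and the coordinate $g(x)$ turns the cost into the integral of a square. The van der Pol and Li\'enard equations are covered by the same lines. The restriction on the path is essential, since the work has no lower bound without it.

Within the same class of protocols, the total work is governed by the function $\Phi$ of Eq.~\eqref{eq:total}. This gives the endpoint conditions and proves the jump of the optimal final position for $|x_0|>A$. For $b<|x_0|\le A$, Ref.~\onlinecite{rios} reports a smooth dependence of that position on $t_f$, on numerical evidence; we have proved only its two limits. Another question left open is the minimum work under a bound $|F|\le K$. Equation~\eqref{eq:identity} still holds for dissipative protocols in that case, and its last two terms give exactly the excess over Eq.~\eqref{eq:Wmin}.

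\appendix

\section{Continuous forces}\label{app:continuous}

For $|x_0|>b$, the value in Eq.~\eqref{eq:Wmin} is also the infimum over dissipative protocols whose force is continuous on $[0,t_f]$. Take $x_0>b$, and let $x(t)$ be the optimal path, with final point $(x_f,v_f)$. Define $\phi(s)=s(1-s)^3$ for $0\le s\le1$ and $\phi(s)=0$ for $s\ge1$. This function is $\mathcal C^2$, with $\phi(0)=0$ and $\phi'(0)=1$. For $0<\epsilon<t_f/2$, set
\begin{align}
 x_\epsilon(t)=x(t)&+\epsilon\,[v_0-\dot x(0^+)]\,\phi(t/\epsilon)\nonumber\\
 &-\epsilon\,[v_f-\dot x(t_f^-)]\,\phi\big((t_f-t)/\epsilon\big).
\end{align}
This $\mathcal C^2$ path joins $(x_0,v_0)$ to $(x_f,v_f)$ without velocity jumps, so the force given by Eq.~\eqref{eq:driven} is continuous. It stays above $b$ for small $\epsilon$, because $x(t)\ge\min\{x_0,A\}>b$. Its position and velocity are bounded uniformly in $\epsilon$, and it differs from $x$ only during a total time of at most $2\epsilon$. Hence $W_{\nc}[x_\epsilon]=W_{\nc}^{\min}+O(\epsilon)$.

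The strict inequality $|x_0|>b$ matters here. If $x_0=b$ and $v_0<0$, no bounded force can keep the particle out of the active region.

\end{document}
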